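\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE\bf A Short Convergence Proof for Private Learning on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gade and Vaidya gave three distributed optimization algorithms that mask the agents' messages with correlated noise, and proved that they reach an exact optimum in every execution. We give a short, self-contained proof of this theorem. The proof shows that the whole network satisfies the basic inequality of centralized gradient descent, with the diameter of the agents' estimates added to the objective gap. Agreement and optimality then follow together, and no separate consensus analysis is needed. Summing the same inequality also gives their finite-time bound.
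\end{abstract}

\section{Introduction}

In distributed optimization, $n$ networked agents minimize $f=\sum_i f_i$, where $f_i$ is known only to agent $i$. In the standard method, each agent repeatedly averages its neighbors' estimates and takes a gradient step on its own function \cite{NO,RNV}. The estimates it sends can reveal that function, and with it the agent's data.

Gade and Vaidya \cite{GV} address this with noise that cancels across the network. Their algorithms \texttt{RSS-NB} and \texttt{RSS-LB} perturb the estimates, and their algorithm \texttt{FS} perturbs the functions. Their main theorem \cite[Theorem~1]{GV} says that under each algorithm all agents converge to one minimizer of $f$, whatever values the noise takes. This paper contributes the following.

\begin{itemize}
\item We prove that theorem for all three algorithms at once, from one inequality about a single iteration (Lemma~\ref{lem}). The proof uses no matrix products, eigenvalues, recursion for the disagreement, or supermartingale lemma. It does not need monotone step sizes or convexity of the individual $f_i$.
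\item We obtain the finite-time bound \cite[Theorem~3]{GV} by summing that inequality. For completeness, we also give a brief proof of the privacy claim \cite[Theorem~2]{GV}, which is independent of the other two results.
\end{itemize}

\noindent\textbf{Related Work: }
The proof in \cite{GV} follows Ram, Nedi\'c and Veeravalli \cite{RNV} and has two parts. The first bounds the disagreement among the agents by a convolution of past step sizes, using the geometric convergence of products of stochastic matrices. It then shows that this bound vanishes and is summable against the step sizes. The second part inserts the bound into a descent inequality and applies the Robbins--Siegmund lemma \cite{RS}. The non-convex local functions that arise in \texttt{FS} are treated on the same plan in \cite{GVsum}. Recent analyses of the projected method on a fixed network also prove a separate disagreement bound \cite{CK,WYDW}. Our proof removes that part.

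Its ingredients have precedents. From \cite{GV,GVsum} we take the view of the noise as a zero-sum gradient error, and the use of Lipschitz continuity to move all gradients to one point. Our estimate for the averaging step is a crude form of one by Nedi\'c and Liu \cite[Lemmas~2 and~3]{NL}. The closest use of such an estimate is by Wu, Yin and Dai \cite[Proposition~4]{WYD}, who let the gain from averaging absorb the gradient cross terms. They treat unconstrained, strongly convex problems with a fixed symmetric matrix, and prove consensus by a further recursion. We also recall this absorption from work on random feasibility steps \cite{N} and on consensus with a second, vanishing step size \cite{SN}. Our last step is the classical quasi-Fej\'er argument; see, e.g., \cite{AIS}. What we add is the choice of the quantity to be driven to zero: the objective gap at one agent's own estimate, plus the diameter of all estimates. With this choice the centralized argument finishes the proof.

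\section{Notation and Problem Formulation}

The agents $\V=\{1,\dots,n\}$ communicate synchronously over a connected undirected graph $\mathcal G$. The set $\Nb_j$ consists of $j$ and its neighbors. Agent $j$ holds an estimate $x^j_k$ in a feasible set $\X\subset\mathbb R^D$ at iteration $k$, and $x^j_1\in\X$ is arbitrary. Norms are Euclidean, and $\mathcal P_\X$ is the projection onto $\X$. We write $f^*$ for the minimum of $f=\sum_j f_j$ on $\X$, and $\X^*$ for the set of minimizers.

\begin{problem}\label{prob}
Generate estimates such that, for some $x^*\in\X^*$, we have $x^j_k\to x^*$ for every $j\in\V$.
\end{problem}

\begin{assumption}[Objective and feasible set]\label{a1}
The set $\X$ is non-empty, convex and compact, with diameter $R$. Each $f_j$ is differentiable, and $f$ is convex on $\X$.
\end{assumption}

\begin{assumption}[Gradients]\label{a2}
For every $j$, we have $\|\nabla f_j(x)\|\le L$ and $\|\nabla f_j(x)-\nabla f_j(y)\|\le N\|x-y\|$.
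\end{assumption}

\begin{assumption}[Weights]\label{a3}
The weight matrices $B_k$ are doubly stochastic. For some $\rho>0$ and all $k$, we have $B_k[j,i]\ge\rho$ if $i\in\Nb_j$, and $B_k[j,i]=0$ otherwise.
\end{assumption}

These are the hypotheses used in \cite{GV}, except that only the sum $f$ has to be convex. Two of them deserve comment. First, the constant $\rho$ appears in the appendix of \cite{GV} and not among its numbered assumptions. Appendix~\ref{app:rho} shows that it cannot be omitted.

Second, noise can push the point at which a gradient is evaluated outside $\X$. As in the proofs of \cite{GV}, Assumption~\ref{a2} is understood to hold on $\X$ and at these points. If $\nabla f_j$ is given only on $\X$, its extension $\nabla f_j\circ\mathcal P_\X$ satisfies both bounds everywhere, and our proofs apply to it unchanged. If $f_j$ is convex and differentiable on $\mathbb R^D$, convergence needs no further assumption outside $\X$ (Appendix~\ref{app:out}).

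\section{Distributed Algorithms}

The algorithms of \cite{GV} share one form. In iteration $k$, agent $i$ sends $x^i_k+\alpha_kd^{i,j}_k$ to each $j\in\Nb_i$, where $\alpha_k>0$ is the step size and $d^{i,j}_k$ is noise. Agent $j$ then computes
\begin{equation}\label{alg}
v^j_k=\sum_{i\in\Nb_j}B_k[j,i]\,\big(x^i_k+\alpha_kd^{i,j}_k\big),
\qquad
x^j_{k+1}=\mathcal P_\X\big[v^j_k-\alpha_k\nabla f_j(v^j_k)\big].
\end{equation}
Without noise this is distributed gradient descent (\texttt{DGD}). A parameter $\Delta\ge0$ bounds the noise, and its distribution plays no role below.

\subsection{\texttt{RSS-NB} Algorithm}
In the network balanced algorithm, neighbors exchange vectors $s^{i,m}_k$ of norm at most $\Delta/(2n)$. Agent $i$ uses the same noise for every recipient:
\[
d^{i,j}_k=d^i_k=\sum_{m\in\Nb_i}\big(s^{m,i}_k-s^{i,m}_k\big).
\]
Thus $\|d^i_k\|\le\Delta$. Also $\sum_i d^i_k=0$, since each exchanged vector occurs once with each sign.

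\subsection{\texttt{RSS-LB} Algorithm}
In the locally balanced algorithm, agent $i$ chooses its noise alone, subject to
\[
d^{i,i}_k=0,\qquad \|d^{i,j}_k\|\le\Delta,\qquad \sum_{j\in\Nb_i}B_k[j,i]\,d^{i,j}_k=0.
\]

\subsection{\texttt{FS} Algorithm}
In function sharing, neighbors first exchange functions $s^{i,j}$ with bounded, Lipschitz gradients. They then run \texttt{DGD} on
\begin{equation}\label{fs}
\widehat f_j=f_j+\sum_{i\in\Nb_j}\big(s^{i,j}-s^{j,i}\big).
\end{equation}
These functions sum to $f$, so they satisfy Assumptions~\ref{a1} and~\ref{a2} with larger $L$ and $N$. For the convergence proof, \texttt{FS} is therefore the case $\Delta=0$ of \eqref{alg}, with $\widehat f_j$ in place of $f_j$.

\section{Main Results}

The theorems are those of Gade and Vaidya, numbered as in \cite{GV}.

\begin{theorem}\label{t1}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Then every execution of \texttt{RSS-NB}, \texttt{RSS-LB} or \texttt{FS} solves Problem~\ref{prob}.
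\end{theorem}

\noindent\textbf{Privacy Claims: }
An adversary knows $\mathcal G$ and sees the functions, states and messages of a set $\mathcal A$ of at most $t$ agents. The other agents are called honest. For this claim, as in \cite{GV}, objective functions and noise functions range over the additive group of polynomials with a given degree bound.

\begin{theorem}\label{t2}
Let $\mathcal I$ be a set of honest agents, and suppose that either
\begin{itemize}
\item[(P1)] $\mathcal G$ has minimum degree at least $t+1$ and $|\mathcal I|=1$, or
\item[(P2)] $\mathcal G$ has vertex connectivity at least $t+1$ and $\mathcal I\ne\V\setminus\mathcal A$.
\end{itemize}
Take any execution of \texttt{FS} and any polynomials $h_i$, $i\in\mathcal I$, within the degree bound. Then some execution in which each $i\in\mathcal I$ has objective $h_i$ gives the adversary the same observations.
\end{theorem}

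\noindent\textbf{Convergence-Privacy Trade-off: }
The noise affects the rate only through the constants
\[
M=L+\Delta+NR,\qquad C=nM^2+\frac{4n^2}{\rho}\,(nM+1)^2 .
\]

\begin{theorem}\label{t3}
Let Assumptions~\ref{a1}--\ref{a3} hold, and run \texttt{RSS-NB} or \texttt{RSS-LB} with $\alpha_k=1/\sqrt k$. For $j\in\V$ and $T\ge2$, the average $\widehat x^j_T=\sum_{k\le T}\alpha_kx^j_k\big/\sum_{k\le T}\alpha_k$ satisfies
\[
f(\widehat x^j_T)-f^*\le\frac{nR^2+C(1+\log T)}{2\sqrt T}
=\mathcal O\Big((1+\Delta^2)\frac{\log T}{\sqrt T}\Big).
\]
\end{theorem}

Section~\ref{sec:an} proves Theorems~\ref{t1} and~\ref{t3} in full, and Section~\ref{sec:pr} proves Theorem~\ref{t2}.

\section{Performance Analysis}\label{sec:an}

Separate the noise in \eqref{alg} by writing $v^j_k=u^j_k+\alpha_ke^j_k$, where
\[
u^j_k=\sum_{i\in\Nb_j}B_k[j,i]\,x^i_k,\qquad e^j_k=\sum_{i\in\Nb_j}B_k[j,i]\,d^{i,j}_k .
\]
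We need only two facts about the noise:
\begin{equation}\label{noise}
\|e^j_k\|\le\Delta,\qquad \sum_je^j_k=\sum_i\sum_{j\in\Nb_i}B_k[j,i]\,d^{i,j}_k=0 .
\end{equation}
The first holds because $e^j_k$ is a convex combination of noise vectors. The second holds because the inner sum is $d^i_k$ in \texttt{RSS-NB}, and zero in \texttt{RSS-LB} and \texttt{FS}.

Define the total squared distance to a point $y$, and the diameter of the estimates:
\[
E_k(y)=\sum_j\|x^j_k-y\|^2,\qquad r_k=\max_{i,j}\|x^i_k-x^j_k\| .
\]
Disagreement costs $\mathcal O(\alpha_kr_k)$ in the gradient step, while averaging lowers $E_k$ by a multiple of $r_k^2$. The net cost is therefore $\mathcal O(\alpha_k^2)$, however large $r_k$ is. This remains true if we charge an extra $2\alpha_kr_k$, which gives the following lemma.

\begin{lemma}\label{lem}
Under Assumptions~\ref{a1}--\ref{a3}, for all $y\in\X$, $\ell\in\V$ and $k\ge1$,
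\begin{equation}\label{key}
E_{k+1}(y)\le E_k(y)-2\alpha_k\big(f(x^\ell_k)-f(y)+r_k\big)+C\alpha_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
Drop the subscript $k$ except on $E$. Put $z=x^\ell$ and $g^j=\nabla f_j(v^j)-e^j$, so that $\|g^j\|\le L+\Delta$. The next estimate of agent $j$ is $\mathcal P_\X[u^j-\alpha g^j]$. Projection does not increase the distance to $y$, so
\begin{equation}\label{expand}
E_{k+1}(y)\le\sum_j\|u^j-y\|^2-2\alpha\sum_j\ip{g^j}{u^j-y}+n(L+\Delta)^2\alpha^2 .
\end{equation}

\emph{The first sum.} Since $u^j$ is a weighted mean of the $x^i$,
\[
\|u^j-y\|^2=\sum_iB[j,i]\,\|x^i-y\|^2-\sum_iB[j,i]\,\|x^i-u^j\|^2 .
\]
Two agents whose estimates are $r$ apart are joined by a path with fewer than $n$ edges. Hence $\|x^i-x^j\|\ge r/n$ for some $j$ and some $i\in\Nb_j$. One of these two estimates is at least $r/(2n)$ from $u^j$, and both have weight at least $\rho$ in row $j$. Summing the identity over $j$, and using that the columns of $B$ sum to one, gives
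\begin{equation}\label{avg}
\sum_j\|u^j-y\|^2\le E_k(y)-cr^2,\qquad c=\frac{\rho}{4n^2}.
\end{equation}

\emph{The second sum.} Every $x^i$ is within $r$ of $z$, so $\|u^j-z\|\le r$ and $\|v^j-z\|\le r+\alpha\Delta$. Write
\[
\ip{g^j}{u^j-y}=\ip{\nabla f_j(z)-e^j}{z-y}+\ip{\nabla f_j(v^j)-\nabla f_j(z)}{z-y}+\ip{g^j}{u^j-z}.
\]
By \eqref{noise}, the first terms sum over $j$ to $\ip{\nabla f(z)}{z-y}$, which is at least $f(z)-f(y)$ by convexity. The second term is at least $-NR(r+\alpha\Delta)$, and the third is at least $-(L+\Delta)r$. Thus
\begin{equation}\label{grad}
\sum_j\ip{g^j}{u^j-y}\ge f(z)-f(y)-nMr-nNR\Delta\alpha .
\end{equation}

Insert \eqref{avg} and \eqref{grad} into \eqref{expand}, add and subtract $2\alpha r$, and use $(L+\Delta)^2+2NR\Delta\le M^2$:
\[
E_{k+1}(y)\le E_k(y)-2\alpha\big(f(z)-f(y)+r\big)+nM^2\alpha^2+\big[\,2(nM+1)\alpha r-cr^2\,\big].
\]
The bracket is a quadratic in $r$ with maximum $(nM+1)^2\alpha^2/c$. This proves \eqref{key}.
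\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t1}: }
Let $\varepsilon_k=(f(x^1_k)-f^*)+r_k$, a sum of two non-negative terms. Summing \eqref{key} with $\ell=1$ and any $y\in\X^*$ gives $\sum_k\alpha_k\varepsilon_k<\infty$. Since $\sum_k\alpha_k=\infty$ and $\X$ is compact, there is a subsequence along which $\varepsilon_k\to0$ and $x^1_k$ tends to some $x^*\in\X$. By continuity, $f(x^*)=f^*$. Along the subsequence we also have $r_k\to0$, and hence $E_k(x^*)\to0$.

Now apply \eqref{key} with $y=x^*$. For all $k\ge m$,
\[
E_k(x^*)\le E_m(x^*)+C\sum_{\tau\ge m}\alpha_\tau^2 .
\]
The right side tends to zero as $m\to\infty$ along the subsequence. So $E_k(x^*)\to0$ along the whole sequence, which means that $x^j_k\to x^*$ for every $j$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{t3}: }
Sum \eqref{key} over $k\le T$ with $\ell=j$ and $y\in\X^*$, and discard $r_k\ge0$. By Jensen's inequality,
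\[
2\Big(\sum_{k\le T}\alpha_k\Big)\big(f(\widehat x^j_T)-f^*\big)
\le2\sum_{k\le T}\alpha_k\big(f(x^j_k)-f^*\big)
\le nR^2+C\sum_{k\le T}\frac1k .
\]
It remains to note that $\sum_{k\le T}\alpha_k\ge\sqrt T$, that $\sum_{k\le T}1/k\le1+\log T$, and that $C=\mathcal O(1+\Delta^2)$. \hfill$\square$

\section{Privacy with Function Sharing}\label{sec:pr}

The following is the spanning-tree construction of \cite{GV}, carried out one edge at a time.

\medskip
\noindent\textbf{Proof of Theorem~\ref{t2}: }
Let $a\ne b$ be adjacent honest agents, and let $q$ be a polynomial within the degree bound. Add $q$ to $f_a$ and to $s^{a,b}$, and subtract $q$ from $f_b$. By \eqref{fs}, this move changes no $\widehat f_j$, so the run of \texttt{DGD} is the same. The adversary sees none of the three altered functions, so its observations are unchanged.

Under (P1), the agent $i\in\mathcal I$ has an honest neighbor, and one move with $a=i$ and $q=h_i-f_i$ suffices. Under (P2), the honest agents induce a connected graph that contains some $m\notin\mathcal I$. For each $i\in\mathcal I$, make the move with $q=h_i-f_i$ on every edge of an honest path directed from $i$ to $m$. The changes to the objectives of interior agents cancel. So $f_i$ becomes $h_i$, and the only other objective that changes is $f_m$. \hfill$\square$

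\section{Conclusion}

The convergence theorem and the finite-time bound of Gade and Vaidya both follow from inequality \eqref{key}. Connectivity enters only to supply one edge across which the estimates differ by at least $r_k/n$. The argument does not reproduce the pointwise disagreement bound of \cite[Lemma~1]{GV}, and neither theorem needs it.

\appendix

These two remarks concern the hypotheses. The proofs above do not depend on them.

\subsection{The Lower Bound on the Weights}\label{app:rho}

Positive weights alone do not ensure convergence. Take two agents with $\X=[0,1]$, $f_1(x)=x$, $f_2(x)=-x$ and no noise. Let the off-diagonal entries of $B_k$ be $\min(\alpha_k,1/2)$. If $x^1_1=0$ and $x^2_1=1$, then \eqref{alg} gives $x^1_k=0$ and $x^2_k=1$ for all $k$.

\subsection{Gradients Outside the Feasible Set}\label{app:out}

In \texttt{FS}, every $v^j_k$ lies in $\X$. For the \texttt{RSS} algorithms, suppose that each $f_j$ is convex and differentiable on $\mathbb R^D$. All $v^j_k$ lie in the compact convex set of points within $\Delta\sup_k\alpha_k$ of $\X$. The gradients are bounded on this set; let $L$ be a bound. In the notation of Lemma~\ref{lem}, convexity gives
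\[
\ip{\nabla f_j(v^j)}{v^j-y}\ge f_j(v^j)-f_j(y)\ge f_j(z)-f_j(y)-L(r+\alpha\Delta).
\]
Using $u^j=v^j-\alpha e^j$ and \eqref{noise}, we get
\begin{align*}
\sum_j\ip{g^j}{u^j-y}
&=\sum_j\Big(\ip{\nabla f_j(v^j)}{v^j-y}-\alpha\ip{\nabla f_j(v^j)}{e^j}-\ip{e^j}{u^j-z}\Big)\\
&\ge f(z)-f(y)-n(L+\Delta)r-2nL\Delta\alpha .
\end{align*}
So \eqref{grad} holds with $2L$ in place of $NR$, including in the definition of $M$. The rest of the proof is unchanged, and Theorem~\ref{t1} holds in this case with no Lipschitz condition on the gradients.

\end{document}
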